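\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\C}{\,|\,}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\sf Posterior Concentration for Randomly Wired Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Spike-and-slab deep learning weights the connectivity patterns of a ReLU network by their posterior probabilities. We ask what is lost if the patterns keep equal weights, so that the data have no say in the wiring. The answer is a phase transition in the mean number $c$ of links per neuron. For $c\le1$, almost every pattern computes only the zero function. For every $c>1$, almost every pattern that connects all inputs to the output and can produce both signs is rate-optimal. With $s$ links and a depth $L$ exceeding a constant multiple of $\log s$, it approximates $\alpha$-H\"older functions of $p$ variables at the rate $(sL)^{-\alpha/p}$. Its posterior concentrates at the minimax rate $n^{-\alpha/(2\alpha+p)}$, with no logarithmic factor. We compute the limiting mass that the equally weighted posterior places near the truth. We also show that one random pattern for each width suffices for adaptation to every $\alpha>0$.
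\end{abstract}

\noindent{\it Keywords:} Deep Learning, Dropout, Percolation, Posterior Concentration, Random Pruning, Spike-and-Slab

\section{Introduction}

A sparse neural network is specified by a connectivity pattern and by the weights placed on it. Statistical theory for such networks usually lets the data choose both. Schmidt-Hieber (2020) minimizes the empirical risk over all patterns of a given size. Polson and Ro\v{c}kov\'a (2018) put a uniform prior on these patterns and obtain posterior concentration at the rate $n^{-\alpha/(2\alpha+p)}\log^\delta n$, $\delta>1$, for smoothness $\alpha<p$. Their proof rests on one carefully designed pattern, and it says nothing about the patterns that their prior typically produces.

Polson and Ro\v{c}kov\'a present their method as an alternative to Dropout (Srivastava et al., 2014), and they locate the difference in the weighting. Dropout treats all patterns alike, whereas the spike-and-slab posterior favors those that fit. This suggests a question about their own model. {\sl If the posterior probabilities of the patterns are replaced with equal weights, does the posterior still concentrate?} Equivalently, how good is a typical pattern? The question is delicate because these networks have polynomially many neurons per layer but a bounded average number of links per neuron.

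Existing theory for random patterns does not give rates in this regime. The closest result is due to Gadhikar et al.\ (2023). They show that a random pattern of density $q$ can represent a given network if it is wider by a factor of $1/\log\{1/(1-q)\}$ times a logarithm. With a bounded number of links per neuron this condition fails at all large widths, and they suggest that rewiring may be needed at extreme sparsity. Robin et al.\ (2025) prove that large random sparsifications of a fixed-depth architecture can be trained to any prescribed accuracy. Pham et al.\ (2026) obtain universal approximation for one hidden layer at positive density. Devlin and Sanders (2025) and Pontlevy and de Vico Fallani (2026) study when randomly thinned layered networks percolate. Manita et al.\ (2022) and Yao (2026) treat a different problem, in which the weights are fixed before the pattern is drawn. To our knowledge, no optimal approximation or estimation rate is available for random patterns of bounded mean degree.

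On the statistical side, the theorem of Polson and Ro\v{c}kov\'a has been extended to other priors and function classes, with rates that carry logarithmic factors (Kong et al., 2023; Castillo and Egels, 2024; Lee et al., 2025; Nguyen et al., 2026). For least squares over suitably chosen deterministic network classes, these factors were removed by Ou and B\"olcskei (2024) for univariate Lipschitz functions and by Nagler (2026) for H\"older balls.

We show that the exact minimax rate is attained on wiring drawn blindly at random, as soon as the mean degree exceeds one. Our contributions are as follows. (a) We identify three elementary obstructions that a pattern may have, and prove that a typical pattern approximates at the rate $(sL)^{-\alpha/p}$ every H\"older function that they do not rule out. This rate is sharp. (b) We deduce minimax posterior concentration on a fixed random pattern, and we find the exact limiting mass that equal weighting places near the truth. (c) We obtain adaptation to all levels of smoothness, again with no logarithmic loss. The main step is to show that a barely supercritical layered graph can carry out a computation of depth proportional to $L$ while using a fixed fraction of all its links as memory.

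Section 2 sets up the regression problem and gives an example. Section 3 describes networks on a given pattern, and Section 4 defines the equally weighted posterior. The results are stated in Section 5, discussed in Section 6 and proved in Section 7.

\subsection{Notation}
We write $\mE(\eps;\Omega;d)$ for the smallest number of $d$-balls of radius $\eps$ that cover $\Omega$, and $[p]=\{1,\dots,p\}$. The function $\sigma(v)=\max(v,0)$ acts on vectors coordinatewise. Constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed parameters $\alpha,p,F,c$ introduced below.

\section{Random Wiring: A Statistical Framework}

We observe $\Y=(Y_1,\dots,Y_n)$, where
\[
Y_i=f_0(x^{(i)})+\zeta_i,\qquad \zeta_i\stackrel{iid}{\sim}\mathcal N(0,1),
\]
at design points $x^{(i)}\in[0,1]^p$. The design is arbitrary unless stated otherwise, and errors are measured by $\|f\|_n^2=n^{-1}\sum_i f(x^{(i)})^2$. Fix $\alpha,F>0$ and put $r=\lceil\alpha\rceil-1$. The H\"older ball $\mH=\mH^\alpha_p(F)$ consists of the functions on $[0,1]^p$ whose partial derivatives of order at most $r$ are bounded by $F$, and whose derivatives of order $r$ are $(\alpha-r)$-H\"older with constant $F$. Throughout,
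\[
\eps_n=n^{-\alpha/(2\alpha+p)}
\]
denotes the minimax rate over $\mH$ for regular or uniformly sampled designs (Stone, 1982).

\subsection{Motivating Example}
Consider the test function $f_1(x_1,x_2)=(x_1^2x_2^2-x_1^2x_2+1)^2$ of Polson and Ro\v{c}kov\'a, restricted to the unit square. Draw a large, deep pattern with $c$ links per neuron on average, freeze it, and compute the posterior over its weights. By Theorem \ref{thm:post}, the posterior either concentrates at the rate $\eps_n$ or stays a fixed distance away from the truth. The limiting probability of the first outcome is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
truth & $c\le1$ & $c=2$ & $c=5$\\
\hline
$f_1$ & $0$ & $0.506$ & $0.979$\\
$f_1-\int f_1$ & $0$ & $0.300$ & $0.945$\\
\hline
\end{tabular}
\end{center}
With two links per neuron, about half of all patterns already suffice for $f_1$. Centering the function lowers this fraction, for a reason explained next.

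\section{Deep ReLU Networks on a Pattern}

The networks have $p$ inputs, $L$ hidden layers of $W$ neurons, and one output. A {\sl slot} is either a link between consecutive layers or the offset of a hidden neuron. There are
\[
T=(L-1)W^2+(L+p+1)W
\]
slots, and a {\sl pattern} $\gamma$ is a set of $s$ of them. Coefficients $\beta\in[-1,1]^\gamma$ are placed on these slots and all other coefficients are zero. Input $i$ has the value $x_i$, a hidden neuron $v$ has the value $h_v=\sigma(\beta_v+\sum_u\beta_{uv}h_u)$, and the output $o$ has the value $f_\beta(x)=\sum_u\beta_{uo}h_u$. We set
\[
\mF(\gamma)=\{f_\beta:\beta\in[-1,1]^\gamma\}.
\]
These are the networks of Polson and Ro\v{c}kov\'a, except that we have no need to impose a bound on $\|f_\beta\|_\infty$.

A {\sl source} is an input or a neuron whose offset belongs to $\gamma$. A neuron is {\sl live} if it is a source or can be reached from one along links of $\gamma$. Let $S(\gamma)\subseteq[p]$ be the set of inputs from which the output can be reached. Let $K(\gamma)$ be the number of live neurons linked to the output, and let $\mP(\gamma)$ be the number of directed paths from a source to the output.

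\begin{lemma}\label{lem:basic}
Every $f\in\mF(\gamma)$ depends only on the coordinates in $S(\gamma)$. It vanishes if $K(\gamma)=0$, and it does not change sign if $K(\gamma)=1$. Moreover,
\begin{equation}\label{lip}
\|f_\beta-f_{\beta'}\|_\infty\le (L+1)\,\mP(\gamma)\,\|\beta-\beta'\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear. The next two hold because hidden neurons are nonnegative and those that are not live equal zero. Let $\mP_v$ count the paths from a source to $v$, including the trivial path if $v$ is a source. Induction over the layers gives $|h_v|\le\mP_v$ and then $|h_v-h'_v|\le l\,\mP_v\|\beta-\beta'\|_\infty$ for $v$ in layer $l$.
\end{proof}

We name the functions that escape these obstructions. For $S\subseteq[p]$ and $j\ge2$, let $\mH(S,j)$ consist of the members of $\mH$ that depend only on the coordinates in $S$. Let $\mH(S,1)$ consist of those among them that do not change sign, and let $\mH(S,0)=\{0\}$. Put
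\[
\mH(\gamma)=\mH\big(S(\gamma),K(\gamma)\big).
\]
We call $\gamma$ {\sl admissible} if $S(\gamma)=[p]$ and $K(\gamma)\ge2$, in which case $\mH(\gamma)=\mH$. Admissibility can be checked by breadth-first search, without any data.

\section{Spike-and-Slab with Equal Weights}

The spike-and-slab prior draws $\gamma$ from the uniform distribution $\pi(\gamma)=1/\binom Ts$ and then draws $\beta$ uniformly from $[-1,1]^\gamma$. Write $\Pi_\gamma$ for the prior given $\gamma$, and $\Pi_\gamma(\cdot\C\Y)$ for the corresponding posterior. The full posterior is $\sum_\gamma\pi(\gamma\C\Y)\,\Pi_\gamma(\cdot\C\Y)$. We study its {\sl equally weighted} counterpart
\begin{equation}\label{equal}
\overline\Pi(\cdot\C\Y)=\binom Ts^{-1}\sum_{|\gamma|=s}\Pi_\gamma(\cdot\C\Y).
\end{equation}
To sample from \eqref{equal}, one prunes at random and then learns the surviving weights. Links rather than neurons are removed, as in DropConnect (Wan et al., 2013). The definition isolates the effect of equal weighting. Dropout training also shares coefficients between patterns, and we do not model that feature.

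The relevant scale is the mean degree $s/(WL)$, which is bounded in the calibration of Polson and Ro\v{c}kov\'a. We consider sequences of architectures with
\begin{equation}\label{regime}
W\to\infty,\qquad \frac{s}{WL}\to c,\qquad C_0\log W\le L\le W^{1/p}.
\end{equation}
Let $\theta$ be the survival probability of a Galton--Watson process with Poisson$(c)$ offspring. It is the largest root of $\theta=1-\e^{-c\theta}$, and it is positive exactly when $c>1$. Let $\theta_j$ be the probability that a Poisson$(c\theta)$ variable is at least $j$, so that
\[
\theta_1=\theta,\qquad \theta_2=\theta-c\,\theta(1-\theta).
\]

\section{Posterior Concentration for Random Wiring}

Concentration follows from prior mass near the truth together with an entropy bound (Ghosal and van der Vaart, 2007). On a typical pattern the number of paths is $\e^{O(L)}$, so by \eqref{lip} each coefficient matters only through $O(L)$ binary digits. The entropy is therefore $O(sL)$. To avoid any loss in the rate, we must show that the pattern can put a constant fraction of these $sL$ digits to use.

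\subsection{Approximation Rates for Typical Patterns}

\begin{theorem}\label{thm:approx}
Let $\gamma\sim\pi$. If $W,L\to\infty$ and $s/(WL)\to c\in(0,1]$, then $\mF(\gamma)=\{0\}$ with probability tending to one. If $c>1$, there are constants $C_0,C_1$, depending only on $\alpha,p,F,c$, such that the following hold under \eqref{regime}.
\begin{enumerate}
\item[(a)] With probability tending to one,
\begin{equation}\label{approx}
\sup_{g\in\mH(\gamma)}\ \inf_{f\in\mF(\gamma)}\|f-g\|_\infty\le C_1(sL)^{-\alpha/p}.
\end{equation}
\item[(b)] For $S\subseteq[p]$ and $j\in\{1,2\}$, we have $\pi\big(S(\gamma)\supseteq S,\ K(\gamma)\ge j\big)\to\theta^{|S|}\theta_j$. In particular, the fraction of admissible patterns tends to $\theta^p\theta_2>0$.
\item[(c)] With probability tending to one, $\sup_{g\in\mH}\inf_{f\in\mF(\gamma)}\|f-g\|_\infty\ge C_1^{-1}(sL)^{-\alpha/p}$.
\end{enumerate}
\end{theorem}
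\begin{proof} See Section \ref{sec:p1}. \end{proof}

\begin{remark}
Every pattern has $\mP(\gamma)\le(p+L)W^L$. The proof of (c) therefore shows that no pattern, however it is designed, has a worst-case error of smaller order than $(sL\log W)^{-\alpha/p}$.
\end{remark}

\subsection{Posterior Concentration with Equal Weights}

For $c\le1$, Theorem \ref{thm:approx} shows that $\overline\Pi(\cdot\C\Y)$ collapses onto the zero function, whatever the data. For $c>1$ we first treat $\alpha$ as known and take $sL\asymp n^{p/(2\alpha+p)}$. One possible choice is $L=\lceil C_0\log n\rceil$ and $W\asymp n^{p/(2\alpha+p)}/\log^2n$.

\begin{theorem}\label{thm:post}
Assume \eqref{regime} with $c>1$ and $C_0$ as in Theorem \ref{thm:approx}, and let $sL\asymp n^{p/(2\alpha+p)}$. There is a constant $M$ with the following properties.
\begin{enumerate}
\item[(a)] There are sets of patterns $\Gamma_n$ with $\pi(\Gamma_n)\to1$ such that, for every design,
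\[
\sup_{\gamma\in\Gamma_n}\ \sup_{f_0\in\mH(\gamma)}\E_{f_0}\Pi_\gamma\big(\|f-f_0\|_n>M\eps_n\C\Y\big)\le4\,\e^{-n\eps_n^2/2}.
\]
\item[(b)] Let the design be a regular product grid or an i.i.d.\ uniform sample. Fix a nonzero $f_0\in\mH$ that depends on exactly $d$ coordinates. Put $j=2$ if $f_0$ changes sign and $j=1$ otherwise. Then
\[
\overline\Pi\big(\|f-f_0\|_n\le M\eps_n\C\Y\big)\longrightarrow\theta^{d}\,\theta_j\quad\text{in probability}.
\]
The limit is the same if $M\eps_n$ is replaced by a sufficiently small constant $\delta_0=\delta_0(f_0)>0$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section \ref{sec:p2}. \end{proof}

Equal weighting is thus inconsistent at every finite mean degree. However, it can be repaired before any data are seen.

\begin{corollary}\label{cor:screen}
In the setting of Theorem \ref{thm:post}(a), let $\overline\Pi_{\rm ad}(\cdot\C\Y)$ be the equally weighted average of $\Pi_\gamma(\cdot\C\Y)$ over the admissible patterns. Then
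\[
\sup_{f_0\in\mH}\E_{f_0}\overline\Pi_{\rm ad}\big(\|f-f_0\|_n>M\eps_n\C\Y\big)\to0 .
\]
\end{corollary}
\begin{proof}
The left side is at most $4\e^{-n\eps_n^2/2}+\pi(\Gamma_n^c)/\pi(\gamma\text{ admissible})$.
\end{proof}

In comparison with Theorem 5.1 of Polson and Ro\v{c}kov\'a (2018), the patterns are not reweighted, the factor $\log^\delta n$ and the restriction $\alpha<p$ are absent, and the number of links is smaller by a factor of order at least $\log n$. We can also say where the remaining mass in Theorem \ref{thm:post}(b) goes.

\begin{corollary}\label{cor:anova}
In the setting of Theorem \ref{thm:post}, let the design be a regular product grid and let $0\le f_0\in\mH$. Write $f_0^S$ for the grid average of $f_0$ over the coordinates outside $S$. Uniformly over $\gamma\in\Gamma_n$ with $K(\gamma)\ge1$,
\[
\E_{f_0}\Pi_\gamma\big(\|f-f_0^{S(\gamma)}\|_n>M\eps_n\C\Y\big)\to0 .
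\]
The patterns with $K(\gamma)\ge1$ and $S(\gamma)=S$ have limiting weight $\theta^{|S|+1}(1-\theta)^{p-|S|}$. The remaining weight $1-\theta$ is on the zero function.
\end{corollary}
\begin{proof}
Let $S=S(\gamma)$. On the grid, $f_0-f_0^S$ is orthogonal to $\mF(\gamma)$. Subtracting it from the data multiplies the likelihood by a factor free of $f$, which leaves the posterior unchanged. Now apply Theorem \ref{thm:post}(a) to $f_0^S\in\mH(S,1)$. The weights follow from Theorem \ref{thm:approx}(b) by inclusion--exclusion.
\end{proof}

If $f_0=\sum_{U\subseteq[p]}g_U$ is the ANOVA decomposition on the grid, the barycenter of this limiting mixture is $\sum_U\theta^{|U|+1}g_U$. Lengerich et al.\ (2020) describe a geometric damping of interactions when inputs are dropped. Here the same effect arises from thinning the whole network, with the survival probability in the role of the retention probability.

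\subsection{Adaptation to Smoothness}

Only the size of the network has to be learned. Fix $c>1$ and take $L=\lceil\log^2n\rceil$. For each width $W\in\{\lceil2c\rceil,\dots,n\}$, draw one pattern $\gamma_W$ uniformly among those with $\lfloor cWL\rfloor$ slots, independently over $W$. Freeze these patterns and use the prior
\begin{equation}\label{adaptprior}
\Pi\ \propto\ \sum_{W}\e^{-WL^2}\,\Pi_{\gamma_W}.
\end{equation}
This construction involves neither $\alpha$ nor $F$, and it does not screen for admissibility.

\begin{theorem}\label{thm:adapt}
For every $\alpha,F>0$ there is a constant $M$ such that, with probability tending to one over the draw of the patterns, the posterior under \eqref{adaptprior} satisfies, for every design,
\[
\sup_{f_0\in\mH^\alpha_p(F)}\E_{f_0}\Pi\big(\|f-f_0\|_n>M\eps_n\C\Y\big)\le4\,\e^{-n\eps_n^2/2}.
\]
\end{theorem}
\begin{proof} See Section \ref{sec:p3}. \end{proof}

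\section{Discussion}

As far as rates over H\"older balls are concerned, posterior model probabilities are needed for two tasks only. They discard patterns with an obstruction from Lemma \ref{lem:basic}, which a graph search can also do, and they select the size of the network. Beyond that, the search over $\binom Ts$ patterns can be replaced by a random draw.

The results have limits. We have not optimized $C_0$, so we cover the logarithmic order of depth used by Polson and Ro\v{c}kov\'a but not their particular constant. Our constants deteriorate as $c\downarrow1$, and the behavior in the critical window is open. The approximating weights encode digits of the target, and we make no claim that gradient methods or Markov chains find them quickly. Finally, $p$ is fixed. When a few relevant inputs are hidden among many, learning the pattern may matter much more.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:p1}

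We work with networks that are narrow except for one layer. For $a,b\le m$, an {\sl $(m,D,N)$-module} is a map $\Phi:[0,\infty)^a\to[0,\infty)^b$ of the form
\begin{equation}\label{module}
\Phi(z)=U\sigma\big(V\sigma(A_D\cdots\sigma(A_1z)\cdots)\big).
\end{equation}
Here each $A_i$ has $m$ rows and $V$ has $N$ rows. The entries of $A_i$ and $V$ lie in $[-1,1]$, and those of $U$ lie in $[0,1]$. By inserting identity layers and zeros, a module is also a module for any larger $D$ and $N$.

We first show that a random pattern realizes all modules with $D\asymp L$ and $N\asymp WL$. Note that $N$ far exceeds the width of the pattern. We then show that two modules approximate $\mH$, and finally we attach the inputs and the output.

\subsubsection{Modules inside a random pattern}

Each value will be carried by a large set of neurons. Redundancy of this kind goes back to von Neumann (1956) and is also used by Gadhikar et al.\ (2023). We regrow the sets between operations, and we spread the wide layer of \eqref{module} over a constant fraction of the depth.

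\begin{lemma}\label{lem:embed}
Fix $c>1$ and $m\ge1$. There are constants $C,\kappa_1,\kappa_2>0$ and a sequence $\delta_k\to0$ with the following property. Take layers $0,\dots,H$ of $W$ neurons, where $C\log W\le H\le W$. Keep each link between consecutive layers independently with probability $q$, where $qW\to c$. Fix $k$, disjoint $k$-element sets $X_1,\dots,X_a$ in layer $0$, and disjoint $k$-element sets $X'_1,\dots,X'_b$ in layer $H$, with $1\le a,b\le m$.

With probability at least $1-\delta_k-o(1)$ as $W\to\infty$, the following holds for every $(m,\lfloor\kappa_1H\rfloor,\lfloor\kappa_2WH\rfloor)$-module $\Phi:[0,\infty)^a\to[0,\infty)^b$. The kept links can be given weights in $[-1,1]$ such that, whenever the neurons of each $X_i$ share a value $z_i\ge0$, the values in each $X'_j$ sum to $\Phi_j(z)$. No offsets are used.
\end{lemma}

\begin{proof}
Put $\lambda=c^{1/3}$ and choose $\eta\in(0,1/(3m))$ with $c(1-3m\eta)(1-c\eta)>\lambda^2$. Define
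\[
\rho=(1-\e^{-\eta})^m,\qquad w=\lfloor\eta W\rfloor,\qquad u=\Big\lfloor\frac{\rho W}{2m+2}\Big\rfloor\le w,\qquad \ell=\Big\lceil\frac{\log W}{\log\lambda}\Big\rceil .
\]
Fix an integer $h\ge1$ with $\lambda^h\rho\ge(2m+3)\eta$, so that $\lambda^hu\ge w$ for large $W$. Take $C$ large enough that $H\ge4\ell$, and put $\kappa_1=1/(4h+4)$ and $D=\lfloor\kappa_1H\rfloor$. For large $W$ we have $qw\ge\eta$. Hence, given at most $m$ disjoint sets of size $w$ in one layer, a neuron of an adjacent layer is linked to every one of them with probability at least $\rho$. We reveal the links gradually, and no link is inspected twice.

\medskip\noindent{\it Growth step.} Suppose that we hold at most $m$ disjoint sets of size $x\le w$ in one layer. Suppose also that an adjacent layer has a pool of at least $(1-2m\eta)W$ neurons whose links with these sets are uninspected. For each set in turn, select $\min(\lceil\lambda x\rceil,w)$ pool neurons that are linked to it and not yet selected. The number of candidates is conditionally binomial, with mean at least
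\[
(1-3m\eta)W\{1-(1-q)^x\}\ge(1-3m\eta)\,qW\,(1-qx/2)\,x\ge\lambda^2x
\]
for large $W$. By the Chernoff bound, the step fails with probability at most $m\,\e^{-(\lambda-1)^2x/2}$.

\medskip\noindent{\it Forward pass.} Starting from $X_1,\dots,X_a$, make $\ell$ growth steps. This gives $a$ sets of size $w$ in layer $\ell$, which we call {\sl bundles}. Then perform $2D$ rounds of $h+1$ layers each.

A round begins by inspecting the links that leave the current bundles. A neuron of the next layer is a {\sl junction} if it is linked to every bundle. Except with probability $\e^{-\rho W/8}$, there are at least $\rho W/2$ junctions. Select $m+1$ disjoint groups of $u$ junctions. Apply $h$ growth steps to the first $m$ groups, which produces $m$ new bundles of size $w$. The neurons in the last group are called {\sl taps}, and their outgoing links are not inspected.

The pass ends in layer $\ell+2D(h+1)\le H-\ell$. It selects at most $(m+1)w\le2m\eta W$ neurons in each layer. Every inspected link starts at a selected neuron that is not a tap.

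\medskip\noindent{\it Backward pass.} Starting from $X'_1,\dots,X'_b$, make growth steps backwards down to layer $\ell+1$. In each layer the pool consists of the neurons not selected in the forward pass. Links starting at these neurons are uninspected, as required. We call the sets grown from $X'_j$, together with $X'_j$ itself, the $j$th {\sl collector}. Each collector has $w$ neurons in each of the layers $\ell+1,\dots,H-\ell$.

\medskip\noindent{\it Joining the passes.} Now inspect the links leaving the $Du$ taps of rounds $D+1,\dots,2D$. A tap is {\sl useful} if it is linked to every collector. The taps are useful independently, each with probability at least $\rho$. Except with probability $\e^{-\rho Du/8}$, at least $\rho Du/2\ge\kappa_2WH$ of them are useful, where $\kappa_2>0$ depends only on $c$ and $m$.

At the start of either pass, the sets have size at least $\min(k\lambda^i,w)$ after $i$ growth steps. All growth steps within rounds have $x\ge u$. The total probability of failure is therefore at most
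\[
2m\sum_{i\ge0}\e^{-(\lambda-1)^2k\lambda^i/2}+O(H\e^{-\kappa W})
\]
for some $\kappa>0$. The first term is $\delta_k$, and the second is $o(1)$.

\medskip\noindent{\it Weights.} Let $\Phi$ be as in \eqref{module}. Each neuron selected in a forward growth step receives weight $1$ on one link from the set that selected it, and so copies the common nonnegative value of that set. In round $i\le D$, each junction of group $j\le m$ uses one link from each bundle, weighted by the $j$th row of $A_i$. In the later rounds the identity matrix replaces $A_i$. Thus, from the end of round $D$ onwards, the bundles carry the vector $y=\sigma(A_D\cdots\sigma(A_1z))$.

Assign a different useful tap to each row $V_i$ of $V$. With one link from each bundle, this tap computes $\sigma(V_iy)$. Give weight $U_{ji}$ to one link from it into the $j$th collector. Each collector neuron outside layer $H$ sends weight $1$ along exactly one link into the next set of the same collector. All other weights are zero. The $j$th collector is then a forest rooted in $X'_j$. Everything entering it is nonnegative, so its activations act as the identity, and its roots sum to $\sum_iU_{ji}\sigma(V_iy)=\Phi_j(z)$.
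\end{proof}

\subsubsection{Approximation by two modules}

The next lemma adapts known devices. The differential coding is that of Kolmogorov and Tikhomirov (1959), used for networks by Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020). Digit extraction comes from Siegelmann and Sontag (1995) and Bartlett et al.\ (1998), the use of tent maps from Telgarsky (2016) and Yarotsky (2017), and the median of shifted copies from Lu et al.\ (2021). We give the details because we need bounded weights, the shape \eqref{module}, and no logarithmic loss.

\begin{lemma}\label{lem:two}
There are constants $m\ge p+1$ and $C$, depending only on $\alpha,p,F$, such that the following holds when $N\ge C$ and $C\log N\le D\le N^{1/p}$. For every $g\in\mH$ there are $(m,D,N)$-modules $\Phi:[0,\infty)^{p+1}\to[0,\infty)^m$ and $\Psi:[0,\infty)^m\to[0,\infty)^2$ and a function $\hat g$ on $[0,1]^p$ with
\[
\Psi(\Phi(1,x))=\big(\sigma(\hat g(x)),\sigma(-\hat g(x))\big),\qquad\|\hat g-g\|_\infty\le C(ND)^{-\alpha/p}.
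\]
\end{lemma}

\begin{proof}
{\it Programs.} A program acts on a bounded number of real registers, one of which holds $1$. An instruction overwrites a register with a linear combination of the registers, with coefficients in $[-1,1]$, or with $\sigma$ of such a combination. Store each register $v$ as the pair $(\sigma(v),\sigma(-v))$. An instruction is then one layer $z\mapsto\sigma(Az)$ with entries in $[-1,1]$. We let $m$ be twice the number of registers, and we call the number of instructions the cost.

Absolute values, maxima and minima cost $O(1)$. Multiplication by a constant $B$ costs $O(\log(2+|B|))$, by repeatedly copying and adding. Let $\tau(v)=1-|2v-1|$, and let $\tau^i$ be its $i$th iterate. We use three routines, each of which needs $O(1)$ registers.

\smallskip
(i) {\it Integer parts.} Let $B\ge2$ and $0<\delta\le1$. If $y\in[0,B]$ has fractional part at most $1-\delta$, then $\lfloor y\rfloor$ can be computed at cost $O(\log(B/\delta))$. Indeed, $\Lambda(y)={\rm dist}(y,2\Z)$ equals $\tau^i(2^{-i}y)$ on $[0,2^i]$. The number $\chi=\frac12-\{\Lambda(y+\delta)-\Lambda(y)\}/(2\delta)$ is the parity of $\lfloor y\rfloor$, and $\lfloor y\rfloor=y-|\chi-\Lambda(y)|$.

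\smallskip
(ii) {\it Products.} For $u,v\in[-1,1]$, a number in $[-1,1]$ within $4^{-\ell}$ of $uv$ can be computed at cost $O(\ell)$. On $[0,1]$, the function $y-\sum_{i=1}^\ell4^{-i}\tau^i(y)$ is the piecewise linear interpolant of $y^2$ with mesh $2^{-\ell}$. Apply it to $|u+v|/2$ and $|u-v|/2$ and subtract.

\smallskip
(iii) {\it Reading.} Store a finite binary string as $\xi=\sum_i2b_i3^{-i}\in[0,1]$. Then $b_1=\sigma(3\xi-1)-\sigma(3\xi-2)$, and the rest of the string is stored in $3\xi-2b_1$. By Horner's rule, an integer with $\ell$ binary digits can be read off at cost $O(\ell)$.

\medskip\noindent{\it The code.} Take integers $2\le t\le R$, to be chosen later. For $z\in\{0,\dots,R\}^p$ consider the rescaled Taylor polynomial
\[
y\mapsto\sum_{|\nu|\le r}R^{\alpha-|\nu|}\,\frac{\partial^\nu g(z/R)}{\nu!}\,y^\nu ,
\]
and let $a_z=(a_{z,\nu})_{|\nu|\le r}$ be the vector of the integer parts of its coefficients. Let $e_1$ be the first unit vector, and let $Q$ be the integer matrix by which the substitution $y\mapsto y+e_1$ acts on coefficient vectors. Taylor's theorem, applied to $g$ and to its derivatives, gives
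\begin{gather}
\Big|R^\alpha g(x)-\sum_\nu a_{z,\nu}(Rx-z)^\nu\Big|\le C\quad\text{if }\|Rx-z\|_\infty\le1,\label{taylor}\\
\|a_z\|_\infty\le CR^\alpha,\qquad\|a_{z+e_1}-Qa_z\|_\infty\le C.\label{incr}
\end{gather}

Divide the grid into {\sl segments} on which $(\lfloor z_1/t\rfloor,z_2,\dots,z_p)$ is constant. Reading this tuple as a mixed-radix number gives each segment an address in $\{0,\dots,I-1\}$, where $I=(\lfloor R/t\rfloor+1)(R+1)^{p-1}\le2^pR^p/t$. For the segment with address $i$ and first point $z^\circ$, list the integer vectors
\[
a_{z^\circ}\quad\text{and}\quad\Delta_l=a_{z^\circ+le_1}-Qa_{z^\circ+(l-1)e_1},\quad1\le l<t,
\]
with $\Delta_l=0$ if $z^\circ+le_1$ is outside the grid. By \eqref{incr}, they can be written in a fixed binary format, with $O(\log R)$ digits for $a_{z^\circ}$ and $O(1)$ digits for each $\Delta_l$. (We add fixed constants to make the entries nonnegative.) Let $\xi_i\in[0,1]$ store this string as in (iii).

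\medskip\noindent{\it The first module.} Let $\delta=1/(2p+1)$. Call a shift $\omega\in\{0,\delta,\dots,2p\delta\}$ {\sl clean} for $x$ if all the numbers $Rx_l+\omega$, $l\in[p]$, have fractional part at most $1-\delta$. Each coordinate excludes at most one shift, so at least $p+1$ shifts are clean. We run the computation below for every shift, on separate registers, and we describe its effect for a clean shift.

Using (i), compute the grid point $z$ with $z_l=\lfloor Rx_l+\omega\rfloor$ and the vector $y=Rx-z\in[-1,1]^p$. Using (i) with gap $1/t$, compute $\lfloor z_1/t\rfloor$. Then compute the address $i$ of the segment of $z$, and the position $\iota=z_1-t\lfloor z_1/t\rfloor$ of $z$ in it. The cost is $O(\log R)$. The wide layer looks up $\xi_i$ through the identity
\[
\frac{\xi_i}{2I}=\sum_{l=0}^{I-1}\frac{\xi_l}2\Big\{\sigma\Big(\frac{i-l+1}I\Big)+\sigma\Big(\frac{i-l-1}I\Big)\Big\}-\sum_{l=0}^{I-1}\xi_l\,\sigma\Big(\frac{i-l}I\Big).
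\]
The two sums are output separately. They require $3I$ neurons, with incoming weights in $[-1,1]$ and outgoing weights in $[0,1]$. At most $m$ further neurons pass on the other registers.

\medskip\noindent{\it The second module.} Recover $\xi_i$ and read $v=a_{z^\circ}$, at cost $O(\log R)$. Let $B=C'R^\alpha$, with $C'$ so large that $B$ bounds all entries of all vectors of the forms $a_{z'}$ and $Qa_{z'}+\Delta_l-a_{z'}$. For $l=1,\dots,t-1$, read $\Delta_l$ and perform the update
\[
u=Qv+\Delta_l-v,\qquad G=\sigma\big(B(l-\iota)\big),\qquad v\leftarrow v+\sigma(u-G)-\sigma(-u-G),
\]
where $G$ is subtracted from every coordinate. If $l\le\iota$, then $G=0$ and $v$ becomes $a_{z^\circ+le_1}$. If $l>\iota$, then $G\ge B\ge\|u\|_\infty$ and $v$ is unchanged. Hence the loop ends with $v=a_z$. We compute $B$ and $B\iota$ once, at cost $O(\log R)$, and we update $B(l-\iota)$ by one addition. Each iteration therefore costs $O(1)$.

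Using (ii), evaluate $\sum_\nu(v_\nu/B)y^\nu$ to accuracy $1/B$ at cost $O(\log R)$, and multiply by $C'$. By \eqref{taylor}, the result is within $O(R^{-\alpha})$ of $g(x)$. Let $\hat g(x)$ be the median of the $2p+1$ results, which is a fixed maximum of minima. A majority of the shifts are clean, so $\|\hat g-g\|_\infty\lesssim R^{-\alpha}$. The wide layer of this module only passes on $\sigma(\pm\hat g(x))$.

\medskip\noindent{\it Sizes.} For a constant $C_*\ge1$, each module has at most $C_*(t+\log R)$ narrow layers and at most $m+C_*R^p/t$ neurons in its wide layer. Put $\kappa=1/(2C_*)$, $t=\lfloor\kappa D\rfloor$ and $R=\lfloor\kappa(Nt)^{1/p}\rfloor$. If the constant in the lemma is large, then $t\ge2$, and $D\le N^{1/p}$ gives $t\le R\le N^2$. The two sizes are then at most $D/2+2C_*\log N\le D$ and $m+N/2\le N$. Finally, $R\asymp(ND)^{1/p}$.
\end{proof}

\subsubsection{Attaching the inputs and the output}

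Fix $S\subseteq[p]$ and $j\in\{1,2\}$. Let $\mathcal D_{S,j}$ be the set of patterns, of any size, with $S(\gamma)\supseteq S$ and $K(\gamma)\ge j$. Let $\mathcal A_{S,j}\subseteq\mathcal D_{S,j}$ consist of those for which every $g\in\mH(S,j)$ is within uniform distance $C_1(sL)^{-\alpha/p}$ of $\mF(\gamma)$. Both properties persist when slots are added, since new coefficients can be set to zero.

Let $\P_q$ be the law under which slots are kept independently with probability $q$, where $qW\to c$. We claim that
\begin{equation}\label{sandwich}
\limsup\P_q(\mathcal D_{S,j})\le\theta^{|S|}\theta_j\qquad\text{and}\qquad\liminf\P_q(\mathcal A_{S,j})\ge\theta^{|S|}\theta_j .
\end{equation}
The first bound needs only $W,L\to\infty$. For the second we assume $c>1$ and \eqref{regime}.

\medskip\noindent{\it The two ends of the network.} Let $(Z_l)$ be the Poisson$(c)$ Galton--Watson process with $Z_0=1$. It either dies out or tends to infinity, so $\P(Z_l\ge k)\to\theta$ as $l\to\infty$ for every $k\ge1$.

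Fix $l_0$. Explore the pattern forwards up to layer $l_0$, starting from all sources in layers $0,\dots,l_0$. Also explore it backwards from the output down to layer $L-l_0$. The numbers of offsets in layers $1,\dots,l_0$ converge to independent Poisson$(c)$ variables, and each neuron met has a Binomial$(W,q)$ number of neighbors in the direction explored. The expected number of neurons met is bounded. Hence, with probability $1-o(1)$, no neuron is met twice and the backward exploration meets no offset. The explorations converge jointly in law to independent truncated Galton--Watson trees. In particular, the number of neurons linked to the output that have at least $k$ ancestors in layer $L-l_0$ is asymptotically Poisson with mean $c\,\P(Z_{l_0}\ge k)$.

\medskip\noindent{\it The upper bound.} On $\mathcal D_{S,j}$, each input in $S$ has a descendant in layer $l_0$. Unless the backward exploration meets an offset, at least $j$ neurons linked to the output also have an ancestor in layer $L-l_0$. Thus
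\[
\limsup\P_q(\mathcal D_{S,j})\le\P(Z_{l_0}\ge1)^{|S|}\ \P\big\{{\rm Poisson}\big(c\,\P(Z_{l_0}\ge1)\big)\ge j\big\},
\]
and we let $l_0\to\infty$.

\medskip\noindent{\it The lower bound.} Take $m$ from Lemma \ref{lem:two}. Given $\delta>0$, choose $k$ such that $\delta_k\le\delta$ in Lemma \ref{lem:embed}. The number of neurons with an offset that have at least $k$ descendants in layer $l_0$ is asymptotically Poisson with mean $c\sum_{l<l_0}\P(Z_l\ge k)$, which diverges with $l_0$. We can therefore fix $l_0$ so that, with probability at least $\theta^{|S|}\theta_j-\delta-o(1)$, the explorations are disjoint trees and the following hold:
\begin{itemize}
\item each input in $S$, and one neuron with an offset, has at least $k$ descendants in layer $l_0$;
\item there are neurons $o_1,\dots,o_j$ linked to the output, each with at least $k$ ancestors in layer $L-l_0$.
\end{itemize}
Put the coefficient $1$ on that offset and along the relevant paths of these trees. Each coordinate of $(1,x_S)$ is then carried by its own set of $k$ neurons in layer $l_0$, and each $o_i$ sums its own set of $k$ neurons in layer $L-l_0$.

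Next consider the first $\lfloor W^{1/3}\rfloor$ neurons of layer $l_1=\lfloor L/2\rfloor$. The probability that two of them share a neighbor is $O(W^{2/3}\cdot Wq^2)=o(1)$. Independently, each has at least $k$ incoming and $k$ outgoing links with probability bounded away from zero. With probability $1-o(1)$ we can thus choose $m$ of them, each of which sums its own set of $k$ neurons in layer $l_1-1$ and copies the result to its own set of $k$ neurons in layer $l_1+1$.

None of these choices depends on the links between layers $l_0$ and $l_1-1$, or on those between layers $l_1+1$ and $L-l_0$. Both stretches eventually have length at least $L/3$. If $C_0$ is large, Lemma \ref{lem:embed} applies to each of them conditionally. We conclude that, with probability at least $\theta^{|S|}\theta_j-3\delta-o(1)$, the neurons $(o_1,\dots,o_j)$ can be made to compute $\Psi(\Phi(1,x_S))$ for any two $(m,D,N)$-modules of matching dimensions, where
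\[
D=\lfloor\kappa_1L/3\rfloor,\qquad N=\lfloor\kappa_2WL/3\rfloor .
\]
In particular each $o_i$ can compute $1+\sum_{l\in S}x_l$, so the pattern lies in $\mathcal D_{S,j}$.

By \eqref{regime}, we eventually have $D^p\le W\le N\le W^2$. Lemma \ref{lem:two} therefore applies if $C_0$ is large, and $ND\asymp sL$. Given $g\in\mH(S,j)$, use the modules of that lemma with the coordinates outside $S$ set to zero. If $j=2$, let the output be $\sigma(\hat g)-\sigma(-\hat g)$. If $j=1$, keep one coordinate of $\Psi$ and let the output be $\sigma(\hat g)$ or $-\sigma(-\hat g)$, according to the sign of $g$. This does not increase the error. Hence the pattern lies in $\mathcal A_{S,j}$ for a suitable $C_1$. Neither $C_0$ nor $C_1$ depends on $\delta$, so \eqref{sandwich} follows.

\medskip\noindent{\it Patterns of fixed size.} Give the $T$ slots independent uniform labels. Let $\gamma$ consist of the slots with the $s$ smallest labels, and let $\gamma_\pm$ consist of those with labels below $q_\pm=(1\pm s^{-1/3})s/T$. Then $\gamma\sim\pi$ and $q_\pm W\to c$. By Chebyshev's inequality, $\gamma_-\subseteq\gamma\subseteq\gamma_+$ with probability tending to one. By monotonicity, \eqref{sandwich} holds with $\pi$ in place of $\P_q$.

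For $c\le1$ this gives $\pi(K(\gamma)\ge1)\to0$, and Lemma \ref{lem:basic} proves the first assertion. For $c>1$, the inclusion $\mathcal A_{S,j}\subseteq\mathcal D_{S,j}$ gives (b) and shows that $\pi(\mathcal D_{S,j}\setminus\mathcal A_{S,j})\to0$. A union bound over the finitely many pairs $(S,j)$ gives (a), the case $K(\gamma)=0$ being trivial.

\subsubsection{Entropy and the lower bound}

Let $c>1$, $L\ge2$ and $s\le2cWL$, and put $q=s/T$. Then $qW\le4c$. Under $\pi$, any $i$ given slots are all present with probability at most $q^i$. Counting paths by their starting layer,
\[
\E\,\mP(\gamma)\le p\,q(qW)^L+q\sum_{l=1}^L(qW)^{L-l+1}\le(p+L)(4c)^L .
\]
By Markov's inequality there is a constant $C_2=C_2(c,p)$ such that
\begin{equation}\label{tame}
\pi\big((L+1)\mP(\gamma)>\e^{C_2L}\big)\le\e^{-L}.
\end{equation}
Call $\gamma$ {\sl tame} if $(L+1)\mP(\gamma)\le\e^{C_2L}$. For such a pattern, discretizing $[-1,1]^\gamma$ and using \eqref{lip} gives
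\begin{equation}\label{entropy}
\log\mE(\eps;\mF(\gamma);\|\cdot\|_\infty)\le s\log(1+\e^{C_2L}/\eps).
\end{equation}
Kolmogorov and Tikhomirov (1959) show that $\log\mE(\eps;\mH;\|\cdot\|_\infty)\gtrsim\eps^{-p/\alpha}$ for small $\eps$. Suppose that $\gamma$ is tame and that every $g\in\mH$ is within $\eps=\kappa(sL)^{-\alpha/p}$ of $\mF(\gamma)$. An $\eps$-cover of $\mF(\gamma)$ then gives a $2\eps$-cover of $\mH$. Since $\log(sL)\lesssim L$, we obtain $\kappa^{-p/\alpha}sL\lesssim s\{L+\log(1/\kappa)\}$. This fails for a small fixed $\kappa$ and all large $L$. Enlarging $C_1$ if necessary proves (c). \qed

\subsection{Proof of Theorem \ref{thm:post}}\label{sec:p2}

We need bounds that are uniform over patterns, so we record the argument of Ghosal and van der Vaart (2007) with explicit constants.

\begin{lemma}\label{lem:ggv}
Let $0<\eps\le\bar\eps$, and suppose that a prior $\Pi$ and a set $\mF_n$ satisfy
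\[
\Pi(\|f-f_0\|_n\le\eps)\ge\e^{-n\eps^2},\qquad\Pi(\mF_n^c)\le\e^{-4n\eps^2},\qquad\log\mE(\bar\eps;\mF_n;\|\cdot\|_n)\le n\bar\eps^2 .
\]
Then $\E_{f_0}\Pi(\|f-f_0\|_n>7\bar\eps\C\Y)\le4\,\e^{-n\eps^2/2}$.
\end{lemma}
\begin{proof}
Identify functions with their vectors of values at the design points. The log-likelihood ratio of $f$ to $f_0$ is $\langle\zeta,f-f_0\rangle-n\|f-f_0\|_n^2/2$. Restrict the prior to the $\eps$-ball and apply Jensen's inequality. The integrated likelihood ratio is then at least $\exp(Z-3n\eps^2/2)$, where $Z$ is a centered normal variable with variance at most $n\eps^2$. It is thus at least $\e^{-5n\eps^2/2}$, except with probability $\e^{-n\eps^2/2}$.

Take a minimal $\bar\eps$-cover of $\mF_n$. For each center $g\ne f_0$, let $v_g$ be the Euclidean unit vector along $g-f_0$. Reject $f_0$ if $\langle\Y-f_0,v_g\rangle>2\sqrt n\,\bar\eps$ for some $g$. Under $f_0$ this has probability at most $\e^{-n\bar\eps^2}$. If $f\in\mF_n$ and $\|f-f_0\|_n>7\bar\eps$, its center satisfies $\langle f-f_0,v_g\rangle\ge5\sqrt n\,\bar\eps$. The test then accepts with probability at most $\e^{-9n\bar\eps^2/2}$ under $f$. By Fubini's theorem, the expected posterior mass is at most
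\[
\e^{-n\eps^2/2}+\e^{-n\bar\eps^2}+\e^{5n\eps^2/2}\big(\e^{-9n\bar\eps^2/2}+\e^{-4n\eps^2}\big)\le4\,\e^{-n\eps^2/2}.\qedhere
\]
\end{proof}

\noindent{\it Part (a).} Let $\Gamma_n$ consist of the tame patterns that satisfy \eqref{approx}. By Theorem \ref{thm:approx} and \eqref{tame}, $\pi(\Gamma_n)\to1$. We have $sL\asymp n\eps_n^2$ and $(sL)^{-\alpha/p}\asymp\eps_n$. Moreover $\log n\lesssim L$, because $sL\lesssim W^3$.

Let $\gamma\in\Gamma_n$ and $f_0\in\mH(\gamma)$, and choose $\beta^*\in[-1,1]^\gamma$ with $\|f_{\beta^*}-f_0\|_\infty\le C\eps_n$. By \eqref{lip}, moving every coefficient by at most $\eps_n\e^{-C_2L}$ changes the function by at most $\eps_n$. Therefore
\begin{equation}\label{mass}
\Pi_\gamma\big(\|f-f_0\|_\infty\le(C+1)\eps_n\big)\ge\big(\eps_n\e^{-C_2L}/2\big)^s\ge\e^{-C'n\eps_n^2}.
\end{equation}
By \eqref{entropy}, also $\log\mE(\eps_n;\mF(\gamma);\|\cdot\|_\infty)\lesssim n\eps_n^2$. Apply Lemma \ref{lem:ggv} with $\mF_n=\mF(\gamma)$ and with $\eps=\bar\eps$ equal to a large multiple of $\eps_n$.

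\medskip\noindent{\it Part (b).} Let $S_0$ be the set of the $d$ coordinates on which $f_0$ depends. Then $f_0\in\mH(\gamma)$ for $\gamma\in\mathcal D_{S_0,j}$, and $\pi(\mathcal D_{S_0,j})\to\theta^d\theta_j$. By (a), these patterns contribute $\theta^d\theta_j+o_P(1)$ to the mass of either ball. It remains to find $\delta_0>0$ such that, uniformly over tame $\gamma\notin\mathcal D_{S_0,j}$, we have $\inf_{f\in\mF(\gamma)}\|f-f_0\|_n>\delta_0$ with probability tending to one.

Let $f\in\mF(\gamma)$ for such a pattern, put $\psi_f=\min(1,|f-f_0|)$, and let $x$ have a product distribution $\mu$ on the cube. By Lemma \ref{lem:basic}, one of three cases occurs.
\begin{itemize}
\item The function $f$ vanishes. Then $\psi_f=\min(1,|f_0|)$.
\item We have $j=2$ and $f$ does not change sign. Then $\psi_f\ge\min(1,\sigma(f_0))$ or $\psi_f\ge\min(1,\sigma(-f_0))$.
\item The function $f$ ignores some coordinate in $S_0$. Let $x'$ be $x$ with that coordinate resampled. Then $2\,\E\psi_f(x)\ge\E\min(1,|f_0(x)-f_0(x')|)$.
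\end{itemize}
This gives finitely many lower bounds for $\int\psi_f\,{\rm d}\mu$, none of which involves $f$. They are positive for Lebesgue measure, and they converge to these positive values along regular grids. Hence there is $\delta_0>0$ such that $\int\psi_f\,{\rm d}\mu\ge4\delta_0$ for Lebesgue measure and for all sufficiently fine grids. This settles the grid design.

For the random design, \eqref{entropy} provides a uniform $\delta_0$-net in $\mF(\gamma)$ of size $\e^{o(n)}$. By Hoeffding's inequality, except with probability $\e^{o(n)-2n\delta_0^2}$, the sample mean of $\psi_f$ is at least $3\delta_0$ for every $f$ in the net. Then $\|f-f_0\|_n\ge2\delta_0$ for every $f\in\mF(\gamma)$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}\label{sec:p3}

Put $W_0=\lceil2c\rceil$ and $W_n=\lceil n\eps_n^2/L^2\rceil$. By \eqref{tame}, all the patterns $\gamma_W$ are tame with probability at least $1-n\e^{-L}\to1$. Every sequence of widths in $[W_n,2W_n]$ satisfies \eqref{regime} for large $n$. By Theorem \ref{thm:approx}, the probability that $\gamma_W$ is admissible and satisfies \eqref{approx} therefore tends to $\theta^p\theta_2>0$, uniformly over this range. The patterns are independent and $W_n\to\infty$, so with probability tending to one this happens for some $W^*\in[W_n,2W_n]$. We fix patterns for which both events occur.

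The normalizing sum in \eqref{adaptprior} lies between $\e^{-W_0L^2}$ and $1$. The width $W^*$ thus has prior probability at least $\e^{-2W_nL^2}\ge\e^{-Cn\eps_n^2}$. Together with \eqref{mass}, this gives the first condition of Lemma \ref{lem:ggv} for all $f_0\in\mH$, with $\eps=A\eps_n$ and a constant $A\ge1$.

Let $\overline W=W_0+\lceil4n\eps^2/L^2\rceil$ and $\mF_n=\bigcup_{W\le\overline W}\mF(\gamma_W)$. Then
\[
\Pi(\mF_n^c)\le\sum_{W>\overline W}\e^{-(W-W_0)L^2}\le\e^{-4n\eps^2}.
\]
By \eqref{entropy},
\[
\log\mE(\eps_n;\mF_n;\|\cdot\|_\infty)\lesssim\log\overline W+\overline WL^2\lesssim n\eps_n^2 .
\]
Lemma \ref{lem:ggv}, with $\bar\eps$ a sufficiently large multiple of $\eps_n$, completes the proof. \qed

\section{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 2159--2173.

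Castillo, I. and Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{arXiv:2406.03369}.

Devlin, F. and Sanders, J. (2025). Dropout neural network training viewed from a percolation perspective. \emph{arXiv:2512.13853}.

Gadhikar, A., Mukherjee, S. and Burkholz, R. (2023). Why random pruning is all we need to start sparse. \emph{International Conference on Machine Learning}. arXiv:2210.02412.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Annals of Statistics}, 35, 192--223.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2), 3--86.

Kong, I., Yang, D., Lee, J., Ohn, I., Baek, G. and Kim, Y. (2023). Masked Bayesian neural networks: theoretical guarantee and its posterior inference. \emph{arXiv:2305.14765}.

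Lee, K., Lin, L., Park, J. and Jeong, S. (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. \emph{arXiv:2506.19144}.

Lengerich, B., Xing, E. P. and Caruana, R. (2020). Dropout as a regularizer of interaction effects. \emph{arXiv:2007.00823}.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53, 5465--5506.

Manita, O. A., Peletier, M. A., Portegies, J. W., Sanders, J. and Senen-Cerda, A. (2022). Universal approximation in dropout neural networks. \emph{Journal of Machine Learning Research}, 23. arXiv:2012.10351.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. \emph{arXiv:2610.22693}.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98.

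Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. \emph{arXiv:2610.23308}.

Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. \emph{arXiv:2410.06378}.

Pham, H., Ta, T.-A. and Tran-Thanh, L. (2026). Pruning at initialisation through the lens of graphon limit: convergence, expressivity, and generalisation. \emph{arXiv:2602.06675}.

Polson, N. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{arXiv:1803.09138}.

Pontlevy, A. and de Vico Fallani, F. (2026). Structural heterogeneity and learning in artificial neural networks. \emph{arXiv:2612.18721}.

Robin, D. A. R., Scaman, K. and Lelarge, M. (2025). Random sparse lifts: construction, analysis and convergence of finite sparse networks. \emph{arXiv:2501.05930}.

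Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 1875--1897.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 132--150.

Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \emph{Journal of Machine Learning Research}, 15, 1929--1958.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.

Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{Conference on Learning Theory}.

Wan, L., Zeiler, M., Zhang, S., LeCun, Y. and Fergus, R. (2013). Regularization of neural networks using DropConnect. \emph{International Conference on Machine Learning}.

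Yao, J.-H. (2026). Approximation property of dropout neural networks: Sobolev rates and confidence bounds. \emph{arXiv:2610.02253}.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 103--114.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. \emph{Conference on Learning Theory}.

Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. \emph{Advances in Neural Information Processing Systems}, 33.
}

\end{document}
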